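# "How hard is my MDP, given my function class?" The environmental norm meets the star function

Claude

*Autonomous unpublished manuscript*

## Abstract

The environmental norm $C$ of a Markov Decision Process (MDP) is the largest one-step standard deviation of its optimal value function. Bounds based on $C$ have so far scaled with the number of states. We study episodic MDPs with arbitrarily many states, where the optimal action-value function has action gap $\Delta$ and is represented by a class $\mathcal F$. We assume no Bellman completeness, coverage or simulator. We introduce the *star function* $\mathfrak s(\beta,\rho)$ of $\mathcal F$. For every class with polynomial metric entropy, and for MDPs with horizon $H$ and low environmental norm ($C\le\Delta/\sqrt H$), we prove that the logarithm of the minimax sample complexity is

$$\inf_{\rho>0}\ \max\Big\{\log\mathfrak s(\Theta(\Delta),\rho),\ H\log\big(1+\rho^2C^2/\Delta^2\big)\Big\},$$

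up to constant factors and additive logarithmic terms. The upper bound holds at every noise level, and can be polynomial when the eluder dimension is exponential. We evaluate the bounds on several standard classes.

## 1 Introduction

When is it enough, in Reinforcement Learning (RL), to be able to represent the optimal value function? In practice one often picks a class that can express $Q^\star$, and learning succeeds. In theory, even a linear class may require exponentially many episodes.

Maillard, Mann and Mannor (2014) addressed a similar mismatch for finite MDPs. They measured hardness by the *environmental norm* $\max_{s,a}\|V^\star\|_{p(\cdot|s,a)}$, where $\|\cdot\|_\nu$ is the standard deviation under $\nu$, and found it to be small on common benchmarks. They described it as complementary to the action gap of Farahmand (2011). Their regret bound counts states, however, and two of their benchmarks had to be discretized. We show that the environmental norm and the action gap determine hardness once the number of states is replaced by a combinatorial quantity attached to the function class.

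**Previous work** For finite MDPs, variance-dependent bounds were developed by Talebi and Maillard (2018), Zanette and Brunskill (2019) and Zamir et al. (2026).

With function approximation and deterministic transitions, realizability of $Q^\star$ suffices if the eluder dimension is small (Wen and Van Roy, 2017; Du et al., 2020). With random transitions or rewards it does not. Linear classes need exponentially many samples (Weisz et al., 2021), even with a constant gap (Wang et al., 2021). Known positive results add further assumptions, such as a moment condition on all policies (Du et al., 2019; Wang et al., 2021) or the ability to revisit states (Li et al., 2021; Mhammedi et al., 2024). The decision-estimation coefficient (Foster et al., 2021) gives general bounds, but its upper bound includes the cost of estimating the model, which is unbounded here.

The star number was introduced for active learning by Hanneke and Yang (2015), and extended to real-valued contextual bandits by Foster, Rakhlin, Simchi-Levi and Xu (2021). Our star function is a two-parameter variant of it.

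**Contributions** Our main result, Theorem 1, characterizes the sample complexity of MDPs with low environmental norm, class by class and up to a polynomial. We know of no earlier characterization of this kind under realizability of $Q^\star$ with random transitions.

The upper bound comes from a new algorithm. It follows two groups of hypotheses that disagree, and keeps their disagreement alive until the end of the episode. The star function controls the cost of carrying a disagreement through a decision, and the environmental norm controls the cost of carrying it through a transition. The lower bound extends the construction of Wang et al. (2021) to arbitrary classes and arbitrarily small noise.

**Outline** Section 2 defines the star function and gives two tools that do not involve MDPs. Section 3 contains the main result, the algorithm, the hard instances and examples. The lemmas are proved in the supplementary material.

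## 2 The star function and the distribution-norm

Let $\mathcal F$ be a class of real functions on a set $\mathcal X$. Let $\mathcal N(\delta)$ be its covering number at radius $\delta$ in the supremum norm. The length of an interval $I$ is written $|I|$.

**Definition 1 (Star function)** *For $\beta,\rho>0$, a $(\beta,\rho)$-star of size $n$ consists of functions $f_1,\dots,f_n\in\mathcal F$, points $x_1,\dots,x_n$ and closed intervals $I_1,\dots,I_n$ such that, for every $i$,*

$$f_j(x_i)\in I_i\ \text{ for all } j\ne i,\qquad \operatorname{dist}\big(f_i(x_i),I_i\big)\ge\max\{\beta,\ \rho|I_i|\}.$$

*We write $\mathfrak s(\beta,\rho)\in[1,\infty]$ for the supremum of such sizes.*

Each function of a star has a spike at its own point, at least $\rho$ times higher than the spread of the other functions there. The star function is nonincreasing in both arguments.

When it is small, most functions stay close to the bulk of the class wherever that bulk is narrow. To make this precise, let $\mu$ be a probability with full support on a finite class $\mathcal G$. Let $\lambda>0$ and let $\mathcal K\subset\mathcal G$ satisfy $\mu(\mathcal K)\ge2\lambda$. The *bulk* of $\mathcal K$ at $x$ is the interval $I(x)=[t^-(x),t^+(x)]$, where

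$$t^+(x)=\max\{t:\mu(f\in\mathcal K: f(x)\ge t)\ge\lambda\},\qquad t^-(x)=\min\{t:\mu(f\in\mathcal K: f(x)\le t)\ge\lambda\}.$$

Call $f\in\mathcal K$ an *outlier* if some $x$ satisfies $|I(x)|\le\beta/\rho$ and $\operatorname{dist}(f(x),I(x))\ge\beta$. Let $\operatorname{core}(\mathcal K)$ be the set of members of $\mathcal K$ that are not outliers.

**Lemma 1** *If all $(\beta,\rho)$-stars of $\mathcal G$ have size at most $\mathfrak s$, then the outliers have mass at most $4\lambda\mathfrak s^2$. Moreover, for all $f,g\in\operatorname{core}(\mathcal K)$ and all $x$,*

$$|I(x)|\ge\min\{\beta/\rho,\ f(x)-g(x)-2\beta\}.$$

### 2.1 A multiplicative inequality for the distribution-norm

We measure disagreement with the saturating function

$$\Phi(x)=0\ \ (x\le0),\qquad\Phi(x)=\Big(\frac{2x}{1+x^2}\Big)^2\ \ (0\le x\le1),\qquad\Phi(x)=1\ \ (x\ge1).$$

It is nondecreasing, and $\Phi(x)\ge x^2$ on $[0,1]$.

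**Lemma 2** *For all $u,v\ge0$ there are $\alpha\in[0,4]$ and $\alpha'\in[0,8]$ such that, for all $y\in\mathbb R$,*

$$\Phi(u+y)\ \ge\ \frac{\Phi(u)}{1+8v}+\alpha y-\alpha'(y^2-v).$$

Taking expectations gives an inequality of Paley–Zygmund type:

$$\mathbb E_\nu\Phi(g)\ge\frac{\Phi(\mathbb E_\nu g)}{1+8\|g\|_\nu^2}.$$

The loss is a factor that tends to one with the distribution-norm, so the inequality can be iterated along a trajectory.

## 3 The hardness of value-based Reinforcement Learning

We consider episodic MDPs with horizon $H$, countably many states and finite action sets. Each state records its stage $h\in\{1,\dots,H\}$, and all values vanish at stage $H+1$. Rewards and $Q^\star$ take values in $[-1,1]$. The learner only observes trajectories, and the initial states are arbitrary.

**Definition 2 (Environmental norm and action gap)** *The MDP has environmental norm at most $C$ if $\operatorname{Var}(r+V^\star(s')\mid s,a)\le C^2$ for all $(s,a)$. A function $Q$ has gap $\Delta$ if, in every state, one action has a value that exceeds all the others by at least $\Delta$.*

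For deterministic rewards, the first condition reads $\|V^\star\|_{p(\cdot|s,a)}\le C$. It always holds with $C=2$.

**Definition 3 (Representation)** *The class $\mathcal F$ represents the MDP if, for some unknown $f^\star\in\mathcal F$,*

$$Q^\star(s,a)=b(s,a)+w(s,a)\,f^\star(\phi(s,a)),$$

*where the features $\phi(s,a)\in\mathcal X$, the offsets $b(s,a)\in\mathbb R$ and the weights $w(s,a)\in[-1,1]$ are given to the learner.*

Ordinary realizability is the case $b=0$, $w=1$. One may also allow a different $f^\star$ at each stage. This multiplies $\mathfrak s$ and $\log\mathcal N$ by at most $H$.

Let $\mathfrak M_{C,\Delta}(\mathcal F)$ be the set of MDPs represented by $\mathcal F$ that have environmental norm at most $C$ and whose $Q^\star$ has gap $\Delta$. The regret of an episode is $V^\star(s_1)-\sum_h r_h$. The **minimax sample complexity** $N(\varepsilon)$ is the least $T\ge1$ for which some algorithm has expected regret at most $\varepsilon T$ over $T$ episodes on every MDP in $\mathfrak M_{C,\Delta}(\mathcal F)$.

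**Definition 4 (Hardness exponent)** *With $\psi(\rho)=H\log(1+\rho^2C^2/\Delta^2)$, let*

$$\mathfrak h(\beta)=\inf_{\rho>0}\max\{\log\mathfrak s(\beta,\rho),\ \psi(\rho)\}.$$

**Theorem 1 (Main result)** *Let $\mathcal F$ be any class with $\log\mathcal N(\delta)\le\mathfrak d\,\delta^{-q}$ for all $\delta\le1$, where $\mathfrak d\ge1$ and $q\ge0$. Let $H\ge3$, $0<\varepsilon<\Delta\le1/4$ and $0<C\le\Delta/\sqrt H$. Then, for an absolute constant $c$,*

$$\frac{\mathfrak h(4\Delta)}{400}-\log(4H)\ \le\ \log N(\varepsilon)\ \le\ c(1+q)\Big(\mathfrak h(\Delta/4)+\log\frac{\mathfrak dH}{C\varepsilon}\Big).$$

*The same bounds hold for $\Delta/\sqrt H<C\le\Delta$ whenever $\mathfrak h(4\Delta)>16C^2H/\Delta^2$.*

The theorem follows from two propositions, proved in Sections 3.1 and 3.2.

**Proposition 1** *Let $\varepsilon,\Delta\in(0,1]$, $C\in[0,2]$ and $\rho>0$. For a suitable absolute constant $c_0$, put*

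$$\Gamma=1+\frac{512\rho^2C^2}{\Delta^2},\qquad W=\frac{c_0H^5(\rho+1/\rho)^2}{\varepsilon\Delta^2}\ \mathfrak s(\Delta/4,\rho)^2\ \Gamma^H .$$

*For every $T\ge18(W/\varepsilon)^2\log\mathcal N\big(\varepsilon/(6W)\big)$, some algorithm has expected regret at most $\varepsilon T$ on all of $\mathfrak M_{C,\Delta}(\mathcal F)$.*

**Proposition 2** *Let $H\ge3$, $0<C\le\Delta\le1/4$, $\varepsilon<\Delta$ and $\rho\ge4$. Then*

$$N(\varepsilon)\ge\frac1{4H}\min\big\{\mathfrak s(4\Delta,\rho),\ e^{\psi(\rho)/400}\big\}.$$

*This holds even for finite MDPs with a fixed initial state, deterministic rewards, and $|r+V^\star(s')-Q^\star(s,a)|\le C$ almost surely.*

**Proof of Theorem 1** The function $\psi$ is an increasing bijection of $(0,\infty)$, and $\psi(\rho)\le\rho^2C^2H/\Delta^2$.

For the lower bound, suppose that $16C^2H/\Delta^2<t<\mathfrak h(4\Delta)$, and choose $\rho$ with $\psi(\rho)=t$. Then $\rho>4$, and $\log\mathfrak s(4\Delta,\rho)>t$ by Definition 4. Apply Proposition 2 and let $t$ increase to $\mathfrak h(4\Delta)$. If no such $t$ exists, the hypotheses give $\mathfrak h(4\Delta)\le16$, and the claimed lower bound is negative.

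For the upper bound, assume $\mathfrak h(\Delta/4)<\infty$ and choose $\rho$ with $\psi(\rho)=\mathfrak h(\Delta/4)+1$. By monotonicity, $\log\mathfrak s(\Delta/4,\rho)\le\psi(\rho)$. We also have $\Gamma^H\le e^{512\psi(\rho)}$ and $H^{-1/2}\le\rho\le e^{\psi(\rho)}/C$. Hence $\log W=O\big(\psi(\rho)+\log\frac H{C\varepsilon}\big)$, and Proposition 1 concludes. $\square$

**Important note** Maillard et al. asked what can be gained from other $L_p$ or Orlicz distribution-norms. Our upper bound uses only the $L_2$ norm, while the hard instances are bounded in $L_\infty$. Theorem 1 is therefore unchanged for every norm between these two.

### 3.1 An algorithm that preserves disagreement

We prove Proposition 1. Write $\mathfrak s=\mathfrak s(\Delta/4,\rho)$, which we may assume finite, and set

$$\beta=\frac\Delta4,\qquad\omega=\frac\beta\rho,\qquad\lambda=\frac{\varepsilon}{24H^2\mathfrak s^2},\qquad\delta=\frac{\varepsilon}{3W}.$$

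Note that $\Gamma=1+32C^2/\omega^2$.

**Hypotheses** Among the functions $b+w\,(f\circ\phi)$, keep those that are bounded by 1 and have gap $\Delta$. Let $\mathcal G$ be a subset of them that forms a $\delta$-net, with $|\mathcal G|\le\mathcal N(\delta/2)$. Some $f^\circ\in\mathcal G$ is within $\delta$ of $Q^\star$.

Stars of $\mathcal G$ have size at most $\mathfrak s$. Indeed, $w\ne0$ at each point of a star of size at least two, and undoing the affine map preserves ratios and does not shrink distances.

For $f\in\mathcal G$, let $V_f(s)=\max_af(s,a)$, attained at a unique *greedy* action. For nonempty $B\subset\mathcal G$, let $\langle\cdot\rangle_B$ denote the average over $f\sim\mu(\cdot\mid B)$.

**Policy** At the start of an episode the learner holds a probability $\mu$ with full support on $\mathcal G$. It builds the nested cores

$$\mathcal K_{H+1}=\mathcal G,\qquad\mathcal K_h=\operatorname{core}(\mathcal K_{h+1}).$$

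By Lemma 1 they are well defined, and

$$\mu(\mathcal G\setminus\mathcal K_1)\le4H\lambda\mathfrak s^2=\frac{\varepsilon}{6H}.\tag{1}$$

Let $\operatorname{pen}(B)=\frac\Delta2\max\{0,\log\frac{\lambda}{\mu(B)}\}$. Call $B$ *admissible* if $\operatorname{pen}(B)\le\Delta/2$, that is, if $\mu(B)\ge\lambda/e$. The *disagreement* at a pair $(s,a)$ of stage $h$ is

$$U(s,a)=\max_{\substack{B^+,B^-\subset\mathcal K_{h+1}\\ \text{admissible}}}\Big\{\langle f(s,a)\rangle_{B^+}-\langle f(s,a)\rangle_{B^-}-\operatorname{pen}(B^+)-\operatorname{pen}(B^-)\Big\}.$$

It is nonnegative, since we may take $B^+=B^-=\mathcal K_{h+1}$.

If all members of $\mathcal K_h$ have the same greedy action at $s$, the learner plays it. Otherwise we call $s$ *split*, and the learner plays a maximizer of $U(s,\cdot)$. Denote this policy by $\pi$. The next lemma is the key step: below the level $\omega$, no disagreement is lost at a decision.

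**Lemma 3** *For every state $s$ of stage $h$ and all admissible $B^+,B^-\subset\mathcal K_h$,*

$$U(s,\pi(s))\ge\min\big\{\omega,\ \langle V_f(s)\rangle_{B^+}-\langle V_f(s)\rangle_{B^-}-\operatorname{pen}(B^+)-\operatorname{pen}(B^-)\big\}.$$

*If $s$ is split, then also $U(s,\pi(s))\ge\min\{\omega,\Delta/2\}$.*

**Update** Along the episode, let $u_h=U(s_h,a_h)/\omega$ and $u_{H+1}=0$. Let $B_h^+,B_h^-$ be maximizing sets in $U(s_h,a_h)$, chosen by a fixed rule. Let $\alpha_h,\alpha'_h$ be given by Lemma 2 with $u=u_h$ and $v=4C^2/\omega^2$. Define

$$\xi_h(f)=r_h+V_f(s_{h+1})-f(s_h,a_h),\qquad\ell_h(\xi)=\frac{\alpha_h\xi}{\omega}+\frac{2\alpha_h'(\xi^2-C^2)}{\omega^2},$$

$$z_h(f)=\frac{\mathbb I\{f\in B_h^+\}}{\mu(B_h^+)}\,\ell_h\big(-\xi_h(f)\big)+\frac{\mathbb I\{f\in B_h^-\}}{\mu(B_h^-)}\,\ell_h\big(\xi_h(f)\big).$$

Thus $z_h(f)$ is a bet against the claim that the Bellman residual of $f$ has mean zero and variance at most $C^2$. The *score* of $f$ in the episode is

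$$g(f)=\underbrace{\sum_{h=1}^H\big(V_f(s_h)-f(s_h,a_h)\big)}_{\operatorname{Gap}(f)}\ -\ \frac{2H}{\min\{1,\rho\}^2}\sum_{h=1}^Hh\,\Gamma^hz_h(f).$$

The first term favors hypotheses according to which the learner could have done better. This device is borrowed from optimistic estimation (Zhang, 2022; Foster et al., 2023). Starting from the uniform distribution, the learner updates

$$\mu(f)\ \propto\ \mu(f)\,e^{\eta g(f)},\qquad \eta=W^{-1}\sqrt{2\log|\mathcal G|/T}.$$

**Proof of Proposition 1**

*Step 1: the average score is small on every trajectory.* Let $y_h=(\langle\xi_h\rangle_{B_h^+}-\langle\xi_h\rangle_{B_h^-})/\omega$. The reward cancels, so

$$\omega(u_h+y_h)=\langle V_f(s_{h+1})\rangle_{B_h^+}-\langle V_f(s_{h+1})\rangle_{B_h^-}-\operatorname{pen}(B_h^+)-\operatorname{pen}(B_h^-).$$

Since $B_h^\pm\subset\mathcal K_{h+1}$, Lemma 3 gives $u_{h+1}\ge\min\{1,u_h+y_h\}$ for $h<H$. This also holds for $h=H$, where $u_H+y_H\le0$. Hence $\Phi(u_{h+1})\ge\Phi(u_h+y_h)$.

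Write $\mu(z)=\sum_f\mu(f)z(f)$. By Jensen's inequality, $\omega^2y_h^2\le2\langle\xi_h^2\rangle_{B_h^+}+2\langle\xi_h^2\rangle_{B_h^-}$. Together with Lemma 2, this gives

$$\mu(z_h)\ge-\alpha_hy_h+\alpha_h'(y_h^2-v)\ge\frac{\Phi(u_h)}\Gamma-\Phi(u_{h+1}).$$

Multiplying by $h\Gamma^h$ and summing,

$$\sum_{h=1}^Hh\,\Gamma^h\mu(z_h)\ \ge\ \sum_{h=1}^H\Gamma^{h-1}\Phi(u_h).\tag{2}$$

If a visited state is split, Lemma 3 gives $u_h\ge\min\{1,2\rho\}$ there. The right side of (2) is then at least $\min\{1,\rho\}^2$. Since $\operatorname{Gap}\le2H$, we get $\mu(g)\le0$.

If no visited state is split, then $\operatorname{Gap}$ vanishes on $\mathcal K_1$, and the right side of (2) is nonnegative. By (1), in both cases

$$\mu(g)\le\varepsilon/3.\tag{3}$$

*Step 2: the score of $f^\circ$ dominates the regret.* Residuals lie in $[-3,3]$. On this interval, both $|\ell_h|$ and its Lipschitz constant are $O(\max\{1,\rho\}^2/\Delta^2)$. Also $1/\mu(B_h^\pm)\le e/\lambda$ and $\sum_hh\Gamma^h\le H^2\Gamma^H$. For $c_0$ large enough, it follows that $|g|\le W$. It also follows that replacing the values of $f^\circ$ by those of $Q^\star$ in $g(f^\circ)$, while keeping the indicators, changes it by at most $W\delta=\varepsilon/3$.

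The sets $B_h^\pm$ and the coefficients $\alpha_h,\alpha'_h$ are determined before the transition at stage $h$. The residual $\xi_h(Q^\star)$ has conditional mean zero and conditional variance at most $C^2$. So $\ell_h(\pm\xi_h(Q^\star))$ has nonpositive conditional mean. Finally,

$$V^\star(s_1)-\sum_hr_h=\operatorname{Gap}(Q^\star)-\sum_h\xi_h(Q^\star).\tag{4}$$

The expected regret of the episode is therefore at most $\mathbb E\,g(f^\circ)+\varepsilon/3$.

*Step 3: exponential weights.* Index the episodes by $\tau$. For any sequence of scores in $[-W,W]$, the update satisfies

$$\sum_{\tau=1}^Tg_\tau(f^\circ)\le\sum_{\tau=1}^T\mu_\tau(g_\tau)+W\sqrt{2T\log|\mathcal G|}$$

(Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). By (3) and Step 2, the expected regret is at most $2\varepsilon T/3+W\sqrt{2T\log|\mathcal G|}$. This is at most $\varepsilon T$ for the stated $T$. $\square$

### 3.2 Hard MDPs from stars

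We prove Proposition 2. As in Wang et al. (2021), one action is good, and the evidence for it is repeatedly postponed to states that are reached less and less often. Here the loss of probability is spread over a slow martingale, which keeps the environmental norm small.

**Proof of Proposition 2** Take a $(4\Delta,\rho)$-star of finite size $n$. Let $e_j$ be the endpoint of $I_j$ closest to $f_j(x_j)$. For $\theta,j\in\{1,\dots,n\}$, set

$$G_{\theta j}=\frac{f_\theta(x_j)-e_j}{f_j(x_j)-e_j},\qquad\tilde G_{\theta j}=G_{\theta j}\,\mathbb I\{\theta\ne j\}.$$

Then $G_{jj}=1$ and $\tilde G_{\theta j}\in[-1/\rho,0]$.

*A martingale.* Let $\sigma=\rho C/(2\Delta)\le\rho/2$. We use a Markov martingale $Z_0=1,Z_1,\dots,Z_L$ with increments bounded by $\sigma$. It satisfies $Z_l\in[0,2]$ for $l<L$, $Z_L\in[0,\rho/2]$ and $\mathbb P(Z_L\ne0)\le p$.

- If $\sigma\le2$, let $m=\lceil1/\sigma\rceil$ and $L=2m^2$. Take the symmetric walk with steps $\pm1/m$, stopped at 0 and 2. Its mean absorption time is $m^2$, so Markov's inequality and symmetry allow $p=3/4$. Also $L+1\le27/\sigma^2$.
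- If $\sigma>2$, let $L=1$. Take $Z_1=\sigma$ with probability $p=1/\sigma$, and $Z_1=0$ otherwise.

Let $R=\lfloor(H-1)/(L+1)\rfloor$. In the first case $R\ge H\sigma^2/27-1$. In the second case $R\ge H/4$ and $\sigma^3\ge1+\sigma^2$. In both cases,

$$p^{-R}\ge\tfrac34(1+\sigma^2)^{H/100}\ge\tfrac34e^{\psi(\rho)/400}.\tag{5}$$

*A reference MDP $M_0$.* Apart from the stage counter, there are three kinds of states.

- A *decision state* $(i,z)$, with $0\le z\le\rho/2$, has actions $j\in\{1,\dots,n\}$. Action $j$ has label $j$, pays $2\Delta(z\tilde G_{ji}-1)$, and leads to the walk state $(j,0,1)$.
- A *walk state* $(j,l,z)$, with $l<L$, has one action, with label $j$ and reward 0. It draws $z'$ from the law of $Z_{l+1}$ given $Z_l=z$. If $l+1<L$, the next state is $(j,l+1,z')$. If $l+1=L$, the next state is the sink when $z'=0$, and the decision state $(j,z')$ otherwise.
- The *sink* is absorbing, with one action and reward 0.

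Every episode starts in the decision state $(1,0)$.

*The MDPs $M_\theta$.* Define $Q_\theta=0$ at the sink, and

$$Q_\theta\big((i,z),j\big)=2\Delta\big(z\tilde G_{ji}-1+G_{\theta j}\big),\qquad Q_\theta(j,l,z)=2\Delta zG_{\theta j}.$$

The MDP $M_\theta$ equals $M_0$, except that every pair with label $\theta$, and every pair of stage $H$, pays $Q_\theta$ and moves to the sink.

At a decision state, action $\theta$ has value $2\Delta z\tilde G_{\theta i}\ge-\Delta$. Every other action has value at most $-2\Delta$. So $Q_\theta$ has gap $\Delta$, and its maximum at this state is $2\Delta z\tilde G_{\theta i}$.

The Bellman optimality equation is immediate at the modified pairs and at decision states. From an unmodified walk state, whose label is some $j\ne\theta$, the next state has value $2\Delta z'G_{\theta j}$ in all cases. The equation then follows from the martingale property. Hence $Q_\theta$ is the optimal action-value function of $M_\theta$.

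The only nonzero residuals have size $2\Delta|z'-z||G_{\theta j}|\le2\Delta\sigma/\rho=C$. All rewards and values are bounded by $4\Delta\le1$. At a pair with label $j$, the value $Q_\theta$ is an affine function of $f_\theta(x_j)$ whose coefficients do not depend on $\theta$. Its slope has absolute value at most $4\Delta/|f_j(x_j)-e_j|\le1$. So all $M_\theta$ belong to $\mathfrak M_{C,\Delta}(\mathcal F)$, with the same $(\phi,b,w)$.

*Indistinguishability.* Run any algorithm on $M_0$ for $T\le\frac14\min\{n/H,p^{-R}\}$ episodes. Let $E_\theta$ be the event that it plays a pair with label $\theta$, or that some episode is outside the sink at stage $H$. At most $TH$ labels are played, and an episode must survive $R$ walks to be outside the sink at stage $H$. Therefore

$$\frac1n\sum_\theta\mathbb P(E_\theta)\le\frac{TH}n+Tp^R\le\frac12.$$

Fix $\theta$ with $\mathbb P(E_\theta)\le1/2$. Histories outside $E_\theta$ have the same probability in $M_0$ and $M_\theta$. On these histories, every episode begins with an action that is suboptimal by at least $2\Delta$. By (4), the expected regret in $M_\theta$ is at least $\Delta T>\varepsilon T$. We conclude with (5). $\square$

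**Note.** The finite horizon is essential. With a discount factor $\gamma\in[1/2,1)$, take $\rho=4$, remove the stages and the walks, and let each action $j\ne\theta$ lead to the decision state $(j,1/\gamma)$. The same $Q_\theta$ solves the discounted optimality equation. The MDP is now deterministic, and nothing observed depends on $\theta$ until action $\theta$ is tried. So order $\mathfrak s(4\Delta,4)$ steps are needed to find it, even though $C=0$.

### 3.3 The hardness of standard classes

Take $H\ge3$, $0<\varepsilon<\Delta\le1/8$ and $C>0$. In Table 1, "poly" denotes a fixed polynomial in $H$, $1/\Delta$ and $1/\varepsilon$. In the last two rows, $\theta$ and $x$ range over the unit ball of $\mathbb R^d$.

| Class | Noise level | Sample complexity $N$ |
|---|---|---|
| Finite and pointwise totally ordered | any $C$ | $N\le\text{poly}\cdot\log(2\lvert\mathcal F\rvert)$ |
| Finite and $\{0,1\}$-valued, with $\mathfrak s=\mathfrak s(1,1)$ | any $C$ | $\mathfrak s/(4H)\le N\le\mathfrak s^4\cdot\text{poly}\cdot\log(2\lvert\mathcal F\rvert)$ |
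| $\langle\theta,x\rangle^k$ with $k$ odd | $C\le\Delta$ and $\kappa\le\min\{d,H\}$ | $e^{\kappa/1024}/(8H)\le N\le(2d)^{O_k(1+\kappa)}\cdot\text{poly}$ |
| $\max\{0,\langle\theta,x\rangle-1/2\}$ | any $C$ | $N\ge e^{d/16}/(8H)$ |

Table 1: Consequences of Propositions 1 and 2, proved in Appendix C. Here $\kappa=(d^kC^2H/\Delta^2)^{1/(k+1)}$.

The first row includes $n$ threshold functions. Their eluder dimension is of order $n$, yet our bound is logarithmic in $n$, with arbitrary random transitions. In the second row, $\mathfrak s$ is within one of the classical star number, which therefore characterizes hardness at every noise level.

The third row shows that the number of parameters does not determine how much noise a class tolerates. Each of these classes has $d$ parameters, but the transition from easy to hard occurs near $C=\Delta/\sqrt{d^kH}$. The case $k=1$ connects the polynomial bounds for deterministic systems with the exponential bound of Wang et al. (2021). The last row agrees with the known hardness of ReLU bandits (Dong et al., 2021).

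## 4 Discussion and conclusion

Given an action gap, the hardness of an MDP with low environmental norm is read where two curves cross. The curve $\log\mathfrak s$ depends only on the function class and the scale $\Delta$. The curve $\psi$ depends only on the horizon and on the ratio $C/\Delta$.

The result has the following limits.

- The two sides of Theorem 1 match up to a polynomial, and evaluate the star function at scales that differ by a factor of 16.
- When $C>\Delta/\sqrt H$ and the hardness exponent is small, Proposition 1 still applies, but we have not shown it to be tight for every class.
- The gap is uniform over states and excludes ties.
- The lower bound is a worst case over representations, and uses as many actions as the star has points.
- The algorithm is not computationally efficient.

It would be interesting to find the corresponding formula when the number of actions is bounded.

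# Supplementary material

## A Proofs for Section 2

### A.1 Proof of Lemma 1

The members of $\mathcal K$ with $f(x)>t^+(x)$ have mass less than $\lambda$, and so do those with $f(x)<t^-(x)$. Since $\mu(\mathcal K)\ge2\lambda$, we have $t^-(x)\le t^+(x)$.

Suppose that the outliers have mass $m>0$, and fix a witnessing point for each of them. Draw $\mathfrak s+1$ outliers $f_i$ independently from $\mu$ conditioned on the outliers, and let $x_i$ be their witnesses. For $i\ne j$, the probability that $f_j(x_i)\notin I(x_i)$ is at most $2\lambda/m$. If none of these events occurred, we would have a $(\beta,\rho)$-star of size $\mathfrak s+1$, which is impossible. The union bound therefore gives $1\le\mathfrak s(\mathfrak s+1)\,2\lambda/m$, so $m\le4\lambda\mathfrak s^2$.

The second claim is clear if $|I(x)|>\beta/\rho$. Otherwise $f(x)$ and $g(x)$ are both within $\beta$ of $I(x)$, so $f(x)-g(x)\le|I(x)|+2\beta$. $\square$

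### A.2 Proof of Lemma 2

Write $\Phi(x)=4\max\{x,0\}^2/J(x)$, where $J(x)$ equals $1$ for $x\le0$, $(1+x^2)^2$ on $[0,1]$, and $4x^2$ for $x\ge1$. The function $J$ is continuously differentiable, and $J''\le16$ on each piece. For $u\ge0$ we have $J(u)\ge\max\{1,4u^2\}$ and $0\le J'(u)\le8u$.

For $t\ge0$, the AM–GM inequality gives $\Phi(x)\ge4tx-t^2J(x)$. Since $J(u+y)\le J(u)+J'(u)y+8y^2$, we obtain

$$\Phi(u+y)\ge\big[4tu-t^2(J(u)+8v)\big]+\big(4t-t^2J'(u)\big)y-8t^2(y^2-v).$$

Take $t=2u/(J(u)+8v)$. The bracket equals $4u^2/(J(u)+8v)$, which is at least $\Phi(u)/(1+8v)$ because $J(u)\ge1$. Moreover $t\le1$ and $tu\le1/2$, so $t^2J'(u)\le4t$. Hence $\alpha=4t-t^2J'(u)\in[0,4]$ and $\alpha'=8t^2\in[0,8]$. $\square$

## B Proof of Lemma 3

Let $I(s,a)=[t^-,t^+]$ be the bulk of $\mathcal K_{h+1}$ at $(s,a)$. The sets $\{f\in\mathcal K_{h+1}:f(s,a)\ge t^+\}$ and $\{f\in\mathcal K_{h+1}:f(s,a)\le t^-\}$ have zero penalty, so $U(s,a)\ge|I(s,a)|$. By Lemma 1,

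$$U(s,a)\ge\min\{\omega,\ f(s,a)-g(s,a)-\Delta/2\}\qquad\text{for all }a\text{ and all }f,g\in\mathcal K_h.\tag{6}$$

If $f$ and $g$ have different greedy actions and $a$ is that of $f$, the gap of $g$ gives $f(s,a)-g(s,a)\ge V_f(s)-V_g(s)+\Delta$. For such a pair in $\mathcal K_h$, (6) yields

$$\max_aU(s,a)\ge\min\{\omega,\ V_f(s)-V_g(s)+\Delta/2\}.\tag{7}$$

At a split state, order such a pair so that $V_f(s)\ge V_g(s)$. This proves the second claim.

For the first claim, drop $s$ from the notation and put

$$X=\langle V_f\rangle_{B^+}-\langle V_f\rangle_{B^-},\qquad Y=X-\operatorname{pen}(B^+)-\operatorname{pen}(B^-).$$

If $s$ is not split, then $V_f=f(s,\pi(s))$ on $\mathcal K_h$. The sets $B^+,B^-$ then show that $U(s,\pi(s))\ge Y$.

Now let $s$ be split, so that $\pi(s)$ maximizes $U(s,\cdot)$. If some $f\in B^+$ and $g\in B^-$ have different greedy actions and satisfy $V_f-V_g\ge X-\Delta/2$, then (7) concludes. We may therefore assume that

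$$V_f-V_g<X-\Delta/2\quad\text{whenever }f\in B^+\text{ and }g\in B^-\text{ have different greedy actions.}\tag{8}$$

Let $f^+$ maximize $V_f$ over $B^+$, and let $f^-$ minimize it over $B^-$. Since $V_{f^+}-V_{f^-}\ge X$, they share a greedy action $a$ by (8). Let $D^\pm$ consist of the members of $B^\pm$ whose greedy action is $a$. Both sets are nonempty.

For $g\in B^+\setminus D^+$, applying (8) to the pair $(g,f^-)$ gives

$$V_g<V_{f^-}+X-\Delta/2\le\langle V_f\rangle_{B^+}-\Delta/2.$$

Removing these members raises the average by enough to pay for the lost mass:

$$\langle V_f\rangle_{D^+}-\langle V_f\rangle_{B^+}\ge\frac\Delta2\Big(\frac{\mu(B^+)}{\mu(D^+)}-1\Big)\ge\frac\Delta2\log\frac{\mu(B^+)}{\mu(D^+)}\ge\operatorname{pen}(D^+)-\operatorname{pen}(B^+).$$

Symmetrically, $\langle V_f\rangle_{B^-}-\langle V_f\rangle_{D^-}\ge\operatorname{pen}(D^-)-\operatorname{pen}(B^-)$. Since $V_f=f(s,a)$ on $D^\pm$, we obtain

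$$\langle f(s,a)\rangle_{D^+}-\langle f(s,a)\rangle_{D^-}-\operatorname{pen}(D^+)-\operatorname{pen}(D^-)\ge Y.$$

If both sets are admissible, this shows that $U(s,a)\ge Y$. Otherwise one of the penalties exceeds $\Delta/2$. Then $f^+(s,a)-f^-(s,a)\ge Y+\Delta/2$, and (6) gives $U(s,a)\ge\min\{\omega,Y\}$. $\square$

## C Proofs for Table 1

**Ordered classes.** Among three ordered functions, the middle one lies at every point in any interval containing the other two. So $\mathfrak s(\beta,\rho)\le2$. Apply Proposition 1 with $C=2$ and $\rho=\Delta/(64\sqrt H)$, for which $\Gamma^H\le e^{1/2}$.

**Binary classes.** In a star, all $f_j$ with $j\ne i$ take at $x_i$ the value opposite to $f_i(x_i)$. The intervals may thus be taken to be single points, and $\mathfrak s(\beta,\rho)$ does not depend on $\beta\le1$ or on $\rho$. The upper bound follows as above. For the lower bound, apply Proposition 2 with $\min\{C,\Delta\}$ and let $\rho\to\infty$.

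**ReLU classes.** Random sign vectors and Hoeffding's inequality provide, for any $\zeta\in(0,1)$, a family of $\lfloor e^{\zeta^2d/4}\rfloor$ unit vectors with pairwise inner products in $[-\zeta,\zeta]$. Use them both as parameters and as points. With $\zeta=1/2$ they form a $(1/2,\rho)$-star for every $\rho$, with $I_i=\{0\}$. Conclude as for binary classes.

**Odd powers, lower bound.** Use the same vectors with $\zeta^2=\kappa/(256d)$, so that $\zeta\le1/16$. With $I_i=[-\zeta^k,\zeta^k]$, they form a $(1/2,\rho)$-star of size at least $e^{\kappa/1024}/2$, where $\rho=1/(4\zeta^k)\ge4$. Since $\rho^2C^2H/\Delta^2\ge\kappa$ and $\kappa\le H$, we have $\psi(\rho)\ge\kappa\log2$. Proposition 2 gives the claim.

**Odd powers, upper bound.** Let $m=\lceil\kappa\rceil\le d$, $R=\sqrt{4ed/m}$ and $\rho=k(1+2R)^k$. Consider a $(\beta,\rho)$-star of size $n$ and take $k$-th roots. At a given point, after a change of sign if needed, the interval becomes $[t_0,t_1]$ and the spike becomes $t_2>t_1$.

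We claim that $t_2-t_1\ge R(t_1-t_0)$. Suppose not, and let $\bar t=\max\{|t_0|,|t_1|\}$. Then $|t_2|\le(1+2R)\bar t$, so

$$t_2^k-t_1^k\le kR(1+2R)^{k-1}(t_1-t_0)\,\bar t^{\,k-1},\qquad\text{while}\qquad t_1^k-t_0^k\ge\tfrac12(t_1-t_0)\,\bar t^{\,k-1}.$$

The ratio of these two quantities is less than $\rho$, a contradiction.

Form the matrix $G$ of Section 3.2 from the $k$-th roots. It has rank at most $d+1$, unit diagonal, and off-diagonal entries bounded by $1/R$. We follow the argument of Alon (2009). The entrywise $m$-th power of $G$ has rank at most

$$D=\binom{d+m}m\le(2ed/m)^m\le R^{2m}/2.$$

The squared trace of a matrix is at most its rank times its squared Frobenius norm. Thus $n^2\le D(n+n^2R^{-2m})$, which gives $n\le2D\le2(d+1)^m$.

Finally, $\rho=O_k((d/m)^{k/2})$, so $H\log\Gamma=O_k(\kappa^{k+1}/m^k)=O_k(\kappa)$. Also $\log\mathcal N(\delta)\le d\log(1+2k/\delta)$. Proposition 1 gives the claim. $\square$
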